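# The PSPACE-Completeness of Predicting Lemke's Algorithm One Coefficient Away from a Linear Program, and the Lemke–Howson Algorithm on Games of Rank One

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lustig proved that Lemke's algorithm, applied to the complementarity problem of a nondegenerate linear program, follows the path of Dantzig's self-dual parametric algorithm. That problem contains the constraint matrix twice. We show that if one entry is changed in one of the two copies, then predicting the solution found by Lemke's algorithm with the all-ones covering vector is PSPACE-complete. This holds for nondegenerate problems with a $0,\pm1$ constraint matrix, and the change may be exponentially small. The artificial variable, which never increases in Dantzig's algorithm, can rise and fall exponentially often. We also show that computing any equilibrium reachable by the Lemke–Howson algorithm, with any sequence of dropped labels, is PSPACE-complete for nondegenerate bimatrix games of rank one. The earlier hardness theorem placed no bound on the rank, and rank zero is linear programming.

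## 1. Introduction

Lustig (1987) proved that the self-dual parametric algorithm of Dantzig (1963), applied to a nondegenerate linear program

$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax\ge b,\quad x\ge0, \tag{1.1}$$

has the same solution path as Lemke's (1965) algorithm applied to the case $\epsilon=0$ of the linear complementarity problem

$$\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}-b\\c\end{pmatrix}+\begin{pmatrix}0&A+\epsilon E\\-A^T&0\end{pmatrix}\begin{pmatrix}y\\x\end{pmatrix}, \tag{1.2a}$$

$$u^Ty+v^Tx=0,\qquad u,v,x,y\ge0. \tag{1.2b}$$

Here $E$ has one entry equal to $1$ and all others equal to $0$. Lustig stresses that Lemke's algorithm works on two copies of $A$ while Dantzig's works on one. We ask how much of the equivalence survives when the copies disagree in a single entry.

The path can be exponentially long even for a parametric linear program (Murty, 1980). For $\epsilon=0$, however, the artificial variable is monotone along the path, and the endpoint can be found in polynomial time. We show that both properties fail for $\epsilon>0$, on nondegenerate problems with the all-ones covering vector. Predicting the endpoint is PSPACE-complete (Theorem 1), and the artificial variable can change direction exponentially often (Theorem 3). Numbers are written in binary. We make no claim about covering vectors chosen after inspecting the data.

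For games we can handle every starting choice. The *rank* of a bimatrix game is the rank of the sum of its payoff matrices, so games of rank zero are linear programs. Goldberg, Papadimitriou and Savani (2013) proved that computing any equilibrium found by the algorithm of Lemke and Howson (1964) is PSPACE-complete, with no bound on the rank. Mehta (2014) proved that finding an arbitrary equilibrium is PPAD-hard at rank three. At rank one, Adsul et al. (2021) find an equilibrium in polynomial time, and Theobald (2009) showed that some equilibria may be missed by all Lemke–Howson paths.

Theorem 2 shows that PSPACE-completeness already holds at rank one. It applies to nondegenerate games that are zero-sum outside a $50\times50$ submatrix, and to all equilibria obtained by repeated runs with different labels.

Adler, Papadimitriou and Rubinstein (2014) and Fearnley and Savani (2015) proved PSPACE-completeness for certain simplex pivot rules. Those results do not concern the complementary pivoting paths studied here.

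We use several earlier ideas. Goldberg (2015) encoded quantified formulas in planar path-following problems. Mehta (2014) simulated circuits by triangular linear programs with graded costs, and closed them with feedback of low rank. The gates and high-stakes blocks of Section 4 adapt those of Daskalakis, Goldberg and Papadimitriou (2009) and Chen, Deng and Teng (2009). Goldberg, Papadimitriou and Savani used two copies of a circuit so that one escapes the dropped label; they also found exponentially many reversals in general fixed-point homotopies. Copies with separate feedback would raise the rank. We instead give many copies one averaged feedback signal, and construct a planar function that tolerates a constant error in that signal.

Section 2 describes the algorithms; Section 3 treats Lemke's algorithm; Section 4 treats games; Section 5 traces an example and counts reversals.

## 2. Algorithm Descriptions

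Let $e$ be the all-ones vector. Lemke's algorithm with covering vector $e$ moves through solutions of

$$u=-b+\theta e+(A+\epsilon E)x,\qquad v=c+\theta e-A^Ty, \tag{2.1a}$$

$$u^Ty+v^Tx=0,\qquad u,v,x,y,\theta\ge0. \tag{2.1b}$$

We call the problem *nondegenerate* if no basic variable vanishes in any basic solution of (2.1a). The solutions with $x=y=0$ form the *primary ray*. The algorithm starts at the end of this ray and generates feasible bases such that the union of two consecutive bases contains no complementary pair $(x_i,v_i)$ or $(y_i,u_i)$. On a nondegenerate problem it stops either when $\theta$ leaves the basis, giving a solution of (1.2), or on a ray of solutions other than the primary ray (Cottle, Pang and Stone, 1992, Section 4.4).

When $\epsilon=0$, the solutions for a fixed $\theta$ are the optimal primal-dual pairs for right-hand side $b-\theta e$ and cost $c+\theta e$. The self-dual algorithm follows these pairs as $\theta$ decreases. If the problem is nondegenerate and (1.1) has an optimum, both algorithms end at the unique optimal pair. This pair is computable in polynomial time (Khachiyan, 1979).

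In a bimatrix game $(P,C)$, the row player chooses a mixed strategy $y$ to maximize $y^TPx$, and the column player chooses $x$ to minimize $y^TCx$. The rank is that of $P-C$. The game is *nondegenerate* if no mixed strategy has more pure best responses than the size of its support.

For $\rho\ge0$, let $N_\rho$ be the set of pairs $(x,y)$ in which every pure strategy that is played, with at most one exception in total, is within $\rho$ of being a best response. The Lemke–Howson algorithm selects a pure strategy, the *dropped label*, and starts from that strategy and its best response. It follows a path in $N_0$, on which only the dropped label may be exceptional, to an equilibrium. A restart from that equilibrium with another label also follows a path in $N_0$.

Call an equilibrium *accessible* if its connected component in $N_0$ contains a pair of pure strategies. Every equilibrium obtained by a sequence of Lemke–Howson runs is accessible. Both Lemke's algorithm and the Lemke–Howson algorithm run in polynomial space.

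We write $s^+=\max(s,0)$, $s^-=(-s)^+$ and $[s]_r=\max(-r,\min(s,r))$. A *circuit* is a sequence of gates, each equal to the positive part of an affine function of the inputs and earlier gates. It *computes* any affine function of its inputs and gates. Absolute values, minima and maxima each take at most two gates.

## 3. Proof of Hardness for Lemke's Algorithm

We reduce from deciding the truth of a quantified Boolean formula

$$\Phi=Q_ka_k\cdots Q_1a_1\ \varphi(a_1,\dots,a_k),$$

which is PSPACE-complete (Stockmeyer and Meyer, 1973). We first encode $\Phi$ in the zero set of a function on the plane, and then make Lemke's algorithm follow that set.

Let $L_i=10^i$ and $S_i=L_1+\dots+L_i$, with $S_0=0$. Given a point $(p_k,q_k)=(p,q)$, define for $i=k,\dots,1$

$$\begin{aligned}
w_i&=p_i,&(p_{i-1},q_{i-1})&=(|p_i|-L_i,\ q_i)&&\text{if }Q_i=\forall,\\
w_i&=q_i,&(p_{i-1},q_{i-1})&=(p_i,\ |q_i|-L_i)&&\text{if }Q_i=\exists.
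\end{aligned} \tag{3.1}$$

Each quantifier thus folds the plane. Record the side of the fold by setting $a_i=1$ if $w_i>0$ and $a_i=0$ otherwise. Let $\sigma=1$ if $\varphi(a)$ is true and $\sigma=-1$ otherwise. Put

$$\beta=(1-|p_0|-|q_0|)^+,\qquad h(p,q)=|p_0|-|q_0|+\sigma\beta. \tag{3.2}$$

For the induction, fix $0\le i\le k$ and values of $a_{i+1},\dots,a_k$. Let $\Phi_i$ be the remaining quantified formula. Let $h_i$ be the function obtained by starting (3.1) at $(p_i,q_i)=(p,q)$, and let $Z_i=\{|h_i|<1\}$. A point is *far at level $i$* if $\max(|p|,|q|)\ge L_{i+1}$.

**Lemma 3.1.** *In the computation of $h_i(p,q)$:*

(a) *$h_i(p,q)$ differs from $|p|-|q|$ by at most $S_i+1$;*

(b) *every far point of $Z_i$ has $\min(|p|,|q|)>2L_i$;*

(c) *if $\beta>0$, then $|w_j|\ge1$ for all $1\le j\le i$.*

**Proof.** Step $j$ changes the absolute value of one coordinate by at most $L_j$, and $0\le\beta\le1$. This gives (a). At a far point of $Z_i$, part (a) gives $\min(|p|,|q|)>L_{i+1}-S_i-2\ge2L_i$.

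If $\beta>0$, then $|p_0|,|q_0|<1$. By induction on $j$, we have $|p_j|,|q_j|<1+S_j$. Hence $|w_j|>L_j-1-S_{j-1}\ge1$. ∎

**Lemma 3.2.** *There is a continuous map $\kappa_i:Z_i\to\{-1,1\}$ which, at the far points of $Z_i$, equals $\operatorname{sgn}q$ if $\Phi_i$ is true and $\operatorname{sgn}p$ if $\Phi_i$ is false.*

**Proof.** If $\Phi_0$ is true, then $h_0(p,0)=|p|+(1-|p|)^+\ge1$. So $Z_0$ misses the line $q=0$, and we take $\kappa_0=\operatorname{sgn}q$. If $\Phi_0$ is false, then $h_0(0,q)\le-1$, and we take $\kappa_0=\operatorname{sgn}p$.

Let $i\ge1$ and $Q_i=\forall$. Write $h^a$ and $\kappa^a$ for the maps at level $i-1$ with $a_i=a$, and put $\pi(p,q)=(|p|-L_i,q)$. Then $h_i=h^1\circ\pi$ on $p\ge0$ and $h_i=h^0\circ\pi$ on $p\le0$. Both formulas hold on $p=0$, because there $\beta=0$ by Lemma 3.1(c).

The map $\pi$ sends the line $p=0$ to points that are far at level $i-1$ and have negative first coordinate. By Lemma 3.1(b), it sends far points of $Z_i$ to points that are far at level $i-1$ and have positive first coordinate. Define $\kappa_i$ by the first applicable row of the table.

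| Case | On $p\le0$ | On $p\ge0$ | Common value on $p=0$ | Value at far points |
|---|---|---|---|---|
| Both subformulas are true | $\kappa^0\circ\pi$ | $\kappa^1\circ\pi$ | $\operatorname{sgn}q$ | $\operatorname{sgn}q$ |
| The one with $a_i=1$ is false | $-1$ | $\kappa^1\circ\pi$ | $-1$ | $\operatorname{sgn}p$ |
| The one with $a_i=0$ is false | $-\kappa^0\circ\pi$ | $1$ | $1$ | $\operatorname{sgn}p$ |

In each case the two definitions are continuous on relatively closed sets and agree on their intersection. Hence $\kappa_i$ is continuous. For $Q_i=\exists$, exchange $p$ with $q$ and true with false. ∎

We now change coordinates so that one of them can be driven by $\theta$. With $L=L_{k+1}$, put

$$p=L(\lambda^-+[t]_1),\qquad q=L(\lambda^++[t]_1),\qquad g(\lambda,t)=[h(p,q)]_1. \tag{3.3}$$

Let $Z=\{|g|<1\}$, and define the continuous map $\kappa(\lambda,t)=\kappa_k(p,q)$ on $Z$.

**Lemma 3.3.** *A circuit with integer coefficients that computes $g$ can be built from $\Phi$ in polynomial time. Moreover:*

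(a) *$g=-1$ for $\lambda\ge4$ and $g=1$ for $\lambda\le-4$; in particular, $|\lambda+g|\le5$ whenever $|\lambda|\le6$;*

(b) *$\kappa=1$ at every point of $Z$ with $t\ge1$;*

(c) *at a point of $Z$ with $t\le-1$ and $\kappa=1$, we have $\lambda>1$ if $\Phi$ is true and $\lambda<-1$ if $\Phi$ is false.*

**Proof.** In building the circuit, only the product $\sigma\beta$ needs attention. Evaluate $\varphi$ on the numbers $\min(1,w_i^+)$, using $\min$, $\max$ and $s\mapsto1-s$ for the connectives. Call the result $\tilde\varphi\in[0,1]$. If $\beta>0$, then $\tilde\varphi=\varphi(a)$ by Lemma 3.1(c). Therefore $\sigma\beta=2\min(\beta,\tilde\varphi)-\beta$ everywhere.

If $\lambda\ge4$, then $|p|\le L$ and $q\ge3L$, so $h\le-1$ by Lemma 3.1(a). The case $\lambda\le-4$ is symmetric. If $t\ge1$, then $p,q\ge L$, and (b) follows from Lemma 3.2. If $t\le-1$, then one of $p,q$ equals $-L$, so the point is far. There $q>0$ means $\lambda>1$, and $p>0$ means $\lambda<-1$. This gives (c). ∎

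Fix an integer $m\ge0$ and let $\epsilon=2^{-m}$. Use nonnegative inputs $x_2,x_3$, with

$$t=1-x_2,\qquad\lambda=x_3-5.$$

Take a circuit with gates $x_i=\ell_i(x_2,\dots,x_{i-1})^+$ for $4\le i\le n$, whose first gate is $x_4=\lambda^+$ and whose last gate is $x_n=2^m(5-\lambda-g(\lambda,t))^+$.

We may assume that each variable has coefficient $0$ or $\pm1$ in each $\ell_i$. Indeed, gates with such coefficients can copy and repeatedly double a nonnegative quantity, after which an integer coefficient can be expanded in binary. Thus $n$ is polynomial in $m$ and the size of $\Phi$.

Define $A$ and $b$ by

$$\begin{aligned}
(Ax-b)_i&=x_i-2&&(i=1,2),\\
(Ax-b)_3&=x_3-10+(x_1-2),\\
(Ax-b)_i&=x_i-\ell_i(x_2,\dots,x_{i-1})+(x_1-2)&&(4\le i\le n).
\end{aligned} \tag{3.4}$$

The matrix $A$ is lower triangular, with unit diagonal and entries $0,\pm1$. The terms $x_1-2$ will cancel the covering vector. Let $c_i=4^{n-i+1}$, and place the nonzero entry of $E$ in position $(3,n)$.

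**Lemma 3.4.** *Every solution of (2.1) with $0\le\theta\le2$ satisfies $y+v>0$, $x_4=\lambda^+$, $t=\theta-1$ and $g(\lambda,t)=0$.*

**Proof.** We have $y_i+v_i=c_i+\theta-\sum_{j>i}A_{ji}y_j$. If $y_j\le2c_j$ for all $j>i$, the sum has absolute value at most $2(c_i-4)/3$. Then $0<y_i+v_i\le2c_i$. By downward induction this holds for all $i$.

Complementarity now gives $\min(x_i,u_i)=0$ for every $i$. Rows 1 and 2 give $x_1=x_2=2-\theta$, so $t=\theta-1$. In the other rows $\theta$ cancels against $x_1-2$. Hence $x_i=\ell_i^+$ for $i\ge4$, and

$$\lambda+5=x_3=(10-\epsilon x_n)^+,\qquad \epsilon x_n=(5-\lambda-g)^+.$$

The first equation gives $|\lambda|\le5$, so $|\lambda+g|\le5$ by Lemma 3.3(a). Both positive-part signs can therefore be removed, which leaves $g=0$. ∎

**Lemma 3.5.** *For this $A$ and $E$, any $b$, and any $c>0$, every ray of solutions of (2.1) lies in the primary ray.*

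**Proof.** Mark the components of the direction of the ray by hats. They are nonnegative. Complementarity along the ray gives

$$0=\hat u^T\hat y+\hat v^T\hat x=\epsilon\hat y_3\hat x_n+\hat\theta\,e^T(\hat x+\hat y).$$

If $\hat\theta>0$, then $\hat x=\hat y=0$. It follows that $\hat u,\hat v>0$, so $x=y=0$ along the ray.

If $\hat\theta=0$, then $A^T\hat y\le0$, and triangularity gives $\hat y=0$. At any point of the ray, $v^T\hat x=0$ and $y^T\hat u=0$. Hence

$$(c+\theta e)^T\hat x=y^TA\hat x\le y^T(A+\epsilon E)\hat x=0.$$

Thus $\hat x=0$ and the direction is zero, a contradiction. ∎

To remove degeneracy, add $(\delta,\delta^2,\dots,\delta^{2n})$ to $(-b,c)$. For every basis of (2.1a), each basic variable becomes a polynomial in $\delta$. This polynomial is nonzero, since its nonconstant coefficients form a row of the inverse basis matrix. By Cramer's rule, all its coefficients have polynomial length.

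We can therefore compute a $\delta>0$ of polynomial length such that, for every basis:

- no basic variable vanishes;
- those that were nonzero keep their signs;
- none changes by as much as $1/L$.

The same $\delta$ can be made to work for $\epsilon=0$.

**Theorem 1.** *Given $\Phi$ and $m\ge0$, one can construct, in time polynomial in $m$ and the size of $\Phi$, a solvable linear program (1.1) with a $0,\pm1$ matrix $A$, and a single-entry matrix $E$, with the following properties. Problem (1.2) is nondegenerate for $\epsilon=0$ and for $\epsilon=2^{-m}$. For $\epsilon=2^{-m}$, Lemke's algorithm with covering vector $e$ stops at a solution, and $x_4>0$ in that solution if and only if $\Phi$ is true.*

*Hence it is PSPACE-complete to decide whether this algorithm, on a nondegenerate problem (1.2), returns a solution in which a given variable is positive.*

**Proof.** Use the perturbed data. The linear program is feasible because $A$ is triangular with unit diagonal, and it is bounded because $c>0$. By Lemma 3.5, Lemke's algorithm stops with $\theta=0$.

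Every basis it visits is also feasible for the unperturbed data. Join the unperturbed basic solutions in order by segments. Two consecutive bases together contain no complementary pair, so this gives a path of solutions of (2.1). The path starts with $x=y=0$, where $\theta\ge2$ by row 1, and ends with $\theta=0$.

Consider its part from the last point at which $\theta=2$. By Lemma 3.4, $(\lambda,t)$ moves continuously in $Z$ from $t=1$ to $t=-1$. By Lemma 3.3(b) and continuity, $\kappa=1$ throughout. Lemma 3.3(c) therefore applies at the endpoint.

If $\Phi$ is true, then $x_4=\lambda>1$. So $x_4$ is basic, and it remains positive after perturbation. If $\Phi$ is false, then $u_4=-\lambda>0$. Hence $y_4=0$ and $v_4>0$, so $v_4$ is basic and $x_4$ is not.

Membership in PSPACE follows by running the algorithm. ∎

## 4. Proof of Hardness for the Lemke–Howson Algorithm

The dropped label may corrupt any gate. We use 50 copies of a circuit and feed the average of their outputs back to all of them. The role of $\theta$ is taken by the imbalance of the column player's strategy.

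Let $G(\lambda,t)=[\lambda+g(\lambda,t)]_5$ on $D=[-5,35]\times[-2,2]$. Take a circuit with gates $z_i=\ell_i^+$ for $1\le i\le n$, where

$$\ell_1=\frac{\lambda+5}{80},\qquad \ell_i=\gamma_i+\alpha_it+\sum_{j<i}W_{ij}z_j\quad(i\ge2),\qquad z_n=\frac{G+5}{20}\ \text{ on }D. \tag{4.1}$$

The later gates recover $\lambda$ from $z_1$. By scaling the intermediate gates, we arrange that $0\le z_i\le1/2$ on $D$, with rational coefficients of polynomial length. Choose an integer $\Lambda\ge1$, of polynomial length, bounding every $|\alpha_i|+\sum_j|W_{ij}|$ and every $\sum_i|W_{ij}|$. Put

$$R=50n,\qquad\omega_i=(8\Lambda)^{n-i},\qquad\rho=\frac1{800R(2\Lambda)^n}.$$

The game has $R$ blocks $B=(r,i)$, with $1\le r\le50$ and $1\le i\le n$. The blocks with a given $r$ form *copy* $r$. Each player has two pure strategies in each block, called *on* and *off*.

Let $X_B$ be $R$ times the probability that $x$ gives to block $B$, and let $\xi_B$ be $R$ times the probability of its on column. Define $Y_B$ and $\eta_B$ from $y$ in the same way. The $X_B$ have average $1$, as do the $Y_B$. Set

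$$\lambda(x)=\frac1{50}\sum_r(20\xi_{rn}-5),\qquad t_r(x)=4R(1-X_{r1})-2.$$

Let $\ell_{ri}(x)$ be $\ell_i$ evaluated at $\lambda(x)$, $t_r(x)$ and $z_j=\xi_{rj}$. Define

$$y^TPx=-K\sum_BX_BY_B+\sum_{r,i}\omega_i\Big(\eta_{ri}\big(\ell_{ri}(x)-\xi_{ri}\big)+\tfrac12\xi_{ri}\Big), \tag{4.2a}$$

$$y^TCx=y^TPx-\frac{\omega_1}{200}\Big(\sum_r\eta_{r1}\Big)\Big(\sum_r\xi_{rn}\Big). \tag{4.2b}$$

The right sides are affine in each mixed strategy, so they define matrices. Take $K=(2H+1)/\rho$, where $H$ is the largest absolute entry of these matrices when $K=0$.

The matrix $P-C$ is a positive constant on one $50\times50$ submatrix and zero elsewhere. The term subtracted in (4.2b) equals $\omega_1\sum_r\eta_{r1}\ell_{r1}(x)$, so the column player's cost does not involve the feedback $\lambda(x)$.

Finally, put

$$t(x)=4R\big(1-\min_BX_B\big)-2,$$

and note that $t(x)\ge-2$. For a pair in $N_\rho$, call a block or copy *good* if it does not contain the exceptional strategy.

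**Lemma 4.1.** *Let $(x,y)\in N_\rho$.*

(a) *If there is no exceptional strategy, then $t(x)\le-1$.*

(b) *If $t(x)\le2$, then every block has $3/4<X_B\le2$ and $Y_B\le2$. Every good block has $Y_B\ge7/8$, and every good copy has $|t_r(x)-t(x)|\le4R\rho$.*

**Proof.** A row in block $B$ earns within $H$ of $-KRX_B$, and a column in that block costs within $H$ of $-KRY_B$. By the choice of $K$, every good block satisfies

$$X_B>0\ \Longrightarrow\ Y_B\ge\max Y-\rho\ge1-\rho\ \Longrightarrow\ X_B\le\min X+\rho. \tag{4.3}$$

For (a), apply (4.3) to a block with largest $X_B$. This gives $\min X\ge1-\rho$, so $t(x)\le4R\rho-2\le-1$.

In (b) we have $\min X\ge1-1/R$. Since $\sum_BX_B=R$, it follows that $\max X\le2$. Now (4.3) applies to all good blocks, of which there are at least $R-1$. Hence $(R-1)(\max Y-\rho)\le R$, and $\max Y\le2$. The remaining claims follow directly from (4.3). ∎

**Lemma 4.2.** *If $(x,y)\in N_\rho$ and $t(x)\le2$, then $(\lambda(x),t(x))\in Z$.*

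**Proof.** By Lemma 4.1(b), $(\lambda,t)=(\lambda(x),t(x))$ lies in $D$. Let $z_i$ be the exact gate values at this point, and fix a good copy $r$.

In block $(r,i)$, the payoff of the on row minus that of the off row is $R\omega_i(\ell_{ri}-\xi_{ri})$. The cost of the on column minus that of the off column is

$$R\Big(\omega_i\big(\tfrac12-\eta_{ri}\big)+\sum_{j>i}\omega_jW_{ji}\eta_{rj}\Big). \tag{4.4}$$

Since $\eta_{rj}\le2$, the sum in (4.4) has absolute value at most $\omega_i/4$.

If $\ell_{ri}-\xi_{ri}>\rho$, the off row is not played, so $\eta_{ri}\ge7/8$. Then (4.4) is at most $-R\omega_i/8<-\rho$. The off column is not played, and $\xi_{ri}=X_{ri}>3/4$. In particular $\ell_{ri}>3/4$.

If $\ell_{ri}-\xi_{ri}<-\rho$, then $\eta_{ri}=0$. Now (4.4) is at least $R\omega_i/4>\rho$, so $\xi_{ri}=0$ and $\ell_{ri}<0$.

In the remaining case $|\ell_{ri}-\xi_{ri}|\le\rho$. The three cases give

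$$|\xi_{ri}-\ell_{ri}^+|\le\rho\qquad\text{whenever }\ell_{ri}\le3/4. \tag{4.5}$$

We claim that $|\xi_{ri}-z_i|\le4R\rho(2\Lambda)^i\le1/200$. Suppose this holds for the earlier gates. Together with the bound on $|t_r-t|$, it shows that $\ell_{ri}$ differs from its exact value by at most $4R\rho\Lambda(2\Lambda)^{i-1}$. The exact value is at most $1/2$, so (4.5) applies and proves the claim.

Each good copy therefore has $|20\xi_{rn}-5-G|\le1/10$. At most one copy is not good, and for it the difference is at most $40$. Averaging gives

$$|\lambda-G|\le\frac1{10}+\frac{40}{50}<1.$$

Thus $|\lambda|<6$, so $G=\lambda+g$ by Lemma 3.3(a). Hence $|g|<1$. ∎

**Theorem 2.** *Computing an accessible equilibrium is PSPACE-complete for nondegenerate bimatrix games of rank one: it can be done in polynomial space, and any such equilibrium of a game constructed from $\Phi$ in polynomial time reveals the truth of $\Phi$. This holds even when the sum of the payoffs is constant on a $50\times50$ submatrix and zero elsewhere. In particular, it holds for computing any equilibrium obtainable by any sequence of Lemke–Howson runs.*

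**Proof.** Define a map on $N_\rho$ to be $\kappa(\lambda(x),t(x))$ where $t(x)\le2$, and $1$ where $t(x)\ge2$. By Lemmas 4.2 and 3.3(b), it is well defined and continuous. A pure $x$ has $t(x)=4R-2$, so the map equals $1$ on every connected subset of $N_\rho$ that contains a pure pair.

Let a pair in such a subset have no exceptional strategy. Lemmas 4.1(a) and 3.3(c) give

$$\lambda(x)>1\ \text{ if }\Phi\text{ is true},\qquad\lambda(x)<-1\ \text{ if }\Phi\text{ is false}. \tag{4.6}$$

To obtain nondegeneracy, number the rows and columns from $1$, and add $\delta^i+\delta^j$ to entry $(i,j)$ of both $P$ and $C$. This leaves $P-C$ unchanged. If $0<\delta\le\rho/4$, every best response in the new game is within $\rho$ of being a best response in the old one. The new set $N_0$ is thus contained in the old set $N_\rho$, and (4.6) holds at every accessible equilibrium of the new game.

Suppose that in the new game some $x$ with support size $s$ has $s+1$ best responses $i$. The equations $(Px)_i+\delta^i=\nu$ and $e^Tx=1$ are then $s+2$ consistent equations in the $s+1$ unknowns consisting of $\nu$ and the positive entries of $x$. Their coefficient rows have a linear dependence of polynomial length, and it cannot involve the last equation alone. So $\delta$ is a root of a nonzero polynomial whose coefficients have polynomial length. The same argument applies to $y$. A sufficiently small $\delta$ of polynomial length avoids all such roots.

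Finally, one Lemke–Howson run finds an accessible equilibrium in polynomial space. ∎

In contrast to Theorem 1, the submatrix here cannot be reduced to one entry, or even one row, unless $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$.

**Proposition 4.3.** *If $P-C$ is zero outside one row, an accessible equilibrium can be found in polynomial time with an NP oracle.*

**Proof.** Let that row be row $i$, with entries $d^T$. Let $T(\mu)$ be the set of equilibria of the zero-sum game obtained by adding $\mu$ to row $i$ of $C$. These sets are nonempty, compact and convex, and $T$ has a closed graph. Its graph over any interval is therefore connected.

A pair is an equilibrium of $(P,C)$ exactly when it lies in $T(d^Tx)$. A pair in $T(\mu)$ with $\mu\ge d^Tx$ lies in $N_0$, with row $i$ as the only possible exception.

Choose an equilibrium that maximizes $d^Tx$, and call the maximum $\mu^*$. The equilibria form a finite union of polytopes with vertices of polynomial length, so this can be done by binary search with an NP oracle.

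On the graph of $T$ over $(\mu^*,\infty)$, the function $\mu-d^Tx$ never vanishes, and it is positive for large $\mu$. It is therefore positive throughout. This graph projects to a connected subset of $N_0$, which contains a pure pair because row $i$ is dominant for large $\mu$. The subset has a limit point in $T(\mu^*)$ with $d^Tx\le\mu^*$. The segment from that point to the chosen equilibrium lies in $T(\mu^*)$ and satisfies the same inequality, so it lies in $N_0$. ∎

## 5. An Example

Take $\Phi=\forall a_1\,(a_1)$, which is false, in the construction of Section 3. Then $L=100$. By (3.3) and Lemma 3.4, the last part of the unperturbed path satisfies

$$h(p,q)=0,\qquad\theta=1+\frac{\min(p,q)}L,\qquad\lambda=\frac{q-p}L. \tag{5.1}$$

It passes through the following points.

| $(p,q)$ | $\theta$ | Event |
|---|---|---|
| $(110,\ 100)$ | $2$ | The simulation begins |
| $(10.5,\ 0.5)$ to $(9.5,\ 0.5)$ | $1.005$ | $\varphi(1)$ is true; the path continues left |
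| $(5,\ 5)$ | $1.05$ | $\theta$ has increased |
| $(0,\ 10)$ | $1$ | $a_1$ changes to $0$ |
| $(-9.5,\ 0.5)$ to $(-9.5,\ -0.5)$ | $0.905$ | $\varphi(0)$ is false; the path turns back |
| $(0,\ -10)$ | $0.9$ | $a_1$ changes to $1$ |
| $(9.5,\ -0.5)$ to $(10.5,\ -0.5)$ | $0.995$ | The path continues right |
| $(110,\ -100)$ | $0$ | It ends with $\lambda=-2.1$ |

Had $\varphi(0)$ been true, the path would have ended at $(-100,90)$, with $\lambda=1.9$. The increase in the third row is impossible in the self-dual algorithm. More quantifiers repeat it exponentially often.

**Theorem 3.** *For each $k\ge2$ there is a nondegenerate problem (1.2), with $\epsilon=1$ and a $0,\pm1$ matrix $A$ of order $O(k)$, on which $\theta$ rises and falls again at least $2^{k-2}$ times during Lemke's algorithm with covering vector $e$.*

**Proof.** Take $k$ universal quantifiers and let $\varphi$ be identically true, so that $\sigma\beta=\beta$. Each fold needs two gates, and the multiplications by $L$ in (3.3) need $O(k)$ gates. Thus $n=O(k)$.

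Write $F(p)=|p_0|$. The equation $h=0$ is equivalent to $|q|=\max(F(p),1/2)$. On the last part of the unperturbed path, $q$ therefore stays positive, while $p$ moves from a value at least $L$ to $-L$.

Consider the $2^{k-2}$ numbers $s=L_k\pm L_{k-1}\pm\dots\pm L_2$. Each is at least $100$, and they are at least $200$ apart. By (3.1), $F(s)=10$ and $F(s\pm10)=0$. At the first visits of $p$ to $s+10$, $s$ and $s-10$, equation (5.1) gives, in order,

$$\theta=1+\frac1{2L},\qquad 1+\frac{10}L,\qquad 1+\frac1{2L}.$$

Different values of $s$ give disjoint stretches of the path. The perturbation changes $\theta$ by less than $1/L$ at each basis, and hence at corresponding points of each segment. Every one of these rises and falls therefore survives in the nondegenerate problem. ∎
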